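\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand\norm[1]{\left\| #1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Null controllability of the strongly damped wave equation]{Null Controllability of the Strongly Damped Wave Equation: Gained with a Random Potential, Lost with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
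Guevara and Leiva proved that the wave equation with damping $(-\Delta)^{1/2}w_t$ remains approximately controllable under memory, impulses and delay. We ask when the state can be brought exactly to zero, for a perturbation $V(x)w(t-r)$ on a smooth bounded domain. Let the control region be open and not dense, and let $V$ be smooth and constant to infinite order at the boundary. We show that null controllability fails whenever $r>0$, and that the cost of approximate control is then superpolynomial unless $V$ vanishes outside the control region. For $r=0$ it fails when $V=0$. However, we construct a smooth, time-independent and arbitrarily small random potential for which, almost surely, the equation with $r=0$ is null controllable from every nonempty open set in every positive time. The same potential makes the half-heat equation null controllable.
\end{abstract}

\maketitle

\section{Introduction}

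A mathematical model always leaves out some small effects, so it is important to know which control properties are insensitive to them. Guevara and Leiva \cite{GL} start from the conjecture that delays, impulses and certain memories do not alter the controllability of a system. They confirm it for the approximate controllability of
$$
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w=1_\varpi u+\int_0^tM(t,s)g(w(s-r))\,ds+f(t,w(t-r),w_t(t-r),u),
$$
with finitely many impulses, a delay $r>0$, and $f$ of at most linear growth in the state and bounded in $u$. The natural improvement of their theorem would be to reach the zero state exactly.

We study this question for the linear system
\begin{equation}\label{eq:wave}
\left\{\begin{array}{ll}
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w+V(x)\,w(t-r,x)=1_\varpi u,&\mbox{in }(0,\tau)\times\Omega,\\
w=0,&\mbox{on }(0,\tau)\times\partial\Omega,\\
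w=\phi,&\mbox{in }[-r,0]\times\Omega.
\end{array}\right.
\end{equation}
Throughout, $\Omega\subset\R^N$ ($N\ge1$) is a bounded connected open set with $C^\infty$ boundary, $\varpi\subset\Omega$ is open and nonempty, $\eta,\gamma,\tau>0$, $r\ge0$, and $(-\Delta)^{1/2}$ is the spectral square root of the Dirichlet Laplacian. The potential belongs to the class
$$
\V=\{c+V_1:\ c\in\R,\ V_1\in C^\infty(\R^N;\R),\ \supp V_1\subset\overline\Omega\}.
$$
The state is $z=(w,w_t)\in\Z=H_0^1(\Omega)\times L^2(\Omega)$. For $r>0$ the datum $\phi$ lies in $\mathcal H=C([-r,0];H^1_0)\cap C^1([-r,0];L^2)$. For $r=0$ the datum is $z(0)\in\mathcal H=\Z$. When $r>0$ and $V$ is constant, \eqref{eq:wave} is a particular case of the system of \cite{GL}.

The approximate controllability of the unperturbed equation is due to Larez, Leiva and Rebaza \cite{LLR}. For null controllability this equation is critical, since a mode of frequency $\mu$ decays at a rate proportional to $\mu$, as it does for the half-heat equation $w_t+(-\Delta)^{1/2}w=1_\varpi u$. Micu and Zuazua \cite{MZ} and Miller \cite{Mi} showed that the one-dimensional fractional heat equation of this order is not null controllable by a scalar control. Koenig \cite{K1} proved that interior controls on an arc of the circle do not suffice either, and he treated lower orders in \cite{K2}. Hartmann and Koenig \cite{HK} studied the states that can be steered to zero on the circle. The positive result of Alphonse and Koenig \cite{AK}, on $\R^N$, needs control sets that are thick at all scales, and hence dense. As for perturbations, memory is known to destroy the null controllability of the heat equation \cite{GI}.

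We prove two results. The first, Theorem \ref{t:delay}, is a lower bound. If $\varpi$ is not dense and $r>0$, then \eqref{eq:wave} is not null controllable for any $V\in\V$ or any $\tau$. If moreover $V\not\equiv0$ outside $\overline\varpi$, the cost of reaching an $\epsilon$-ball around zero exceeds every power of $1/\epsilon$. So the conclusion of \cite{GL} cannot be upgraded to null controllability, nor to controllability at polynomial cost.

The second, Theorem \ref{t:main}, is our main result. It shows that the hypothesis $r>0$ is essential in the first. We construct a random potential $V\in\V$, with $0\le V\le1$, such that almost surely \emph{the system with $r=0$ and potential $\lambda V$ is null controllable for every $\lambda>0$, from every $\varpi$, in every time}. The same holds for the half-heat equation (Theorem \ref{t:half}). Thus, for a non-dense control region, an arbitrarily small smooth term creates null controllability, and an arbitrarily short delay in that term removes it again. In particular, the conjecture of \cite{GL} is false for null controllability. We know of no earlier null controllability result for either equation from a fixed non-dense region, with or without a potential, in any dimension.

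The proof of the main result builds on four ideas from elsewhere. The first is the antilocality of $(-\Delta)^{1/2}$ \cite{Ma}, used quantitatively for control problems by R\"uland and Salo \cite{RS}. The second is the frequency iteration of Lebeau and Robbiano \cite{LR}. The third is the principle of Duyckaerts and Miller \cite{DM} that a resolvent condition with a logarithmic gain gives null controllability. The fourth is the random demodulator of signal processing \cite{TL}, in which multiplication by random signs makes a spectrally sparse signal visible through a low-pass filter.

Section \ref{s:form} sets up the abstract problem and lists the results that we quote. Section \ref{s:delay} contains the lower bound. The potential is constructed in Section \ref{s:pot}, and the main theorem is proved in Section \ref{s:main}.

\begin{definition}
{\rm(}{\sf Null Controllability and Cost}{\rm)} The system \eqref{eq:wave} is null controllable on $[0,\tau]$ if for each datum in $\mathcal H$ there is $u\in L^2((0,\tau)\times\Omega)$ with $z(\tau)=0$. Its cost at accuracy $\epsilon>0$ is
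$$
\mathcal K(\epsilon)=\sup_{\norm{\phi}_{\mathcal H}\le1}\ \inf\big\{\norm{u}_{L^2}:\ \norm{z(\tau)}_\Z\le\epsilon\big\}.
$$
\end{definition}
By the closed graph theorem, $\mathcal K$ is bounded when the system is null controllable.

\section{Formulation of the Problem}\label{s:form}

Let $A=(-\Delta)^{1/2}$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$ and real orthonormal eigenfunctions $e_j$, where $e_1>0$. We write $\norm{\cdot}$ for the norm of $L^2(\Omega)$, and we allow complex-valued functions in the proofs. Let $P_E$ be the spectral projection of $A$ on $E\subset\R$, and put $P_\mu=P_{[0,\mu]}$. These projections act componentwise on $\Z$, where $\norm{(w,v)}_\Z^2=\norm{Aw}^2+\norm{v}^2$.

The roots $\zeta_1,\zeta_2$ of $\zeta^2-\eta\zeta+\gamma$ are either positive or complex conjugate with positive real part. We label them so that $\im\zeta_1\le0\le\im\zeta_2$.

For $r=0$, the system reads $z'=\Aa_Vz+(0,1_\varpi u)$, where
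$$
\Aa_V=\begin{pmatrix}0&I\\-\gamma A^2-V&-\eta A\end{pmatrix},\qquad D(\Aa_V)=D(A^2)\times D(A).
$$
In the variables $(Aw,w_t)$, the operator $\Aa_0$ acts on the $j$-th mode as $\mu_j$ times a fixed matrix with eigenvalues $-\zeta_1,-\zeta_2$. Hence it generates a bounded analytic semigroup $T_0(t)$, and
\begin{equation}\label{eq:decay}
\norm{T_0(t)(I-P_\mu)}_{\Z\to\Z}\le Ce^{-c\mu t}.
\end{equation}
The bounded perturbation $\Aa_V$ generates an analytic semigroup $T_V(t)$.

If $V\ge0$, then $\Aa_V$ is invertible, and $T_V(t)$ is a contraction for the equivalent norm
$$
|(w,v)|^2=\gamma\norm{Aw}^2+\int_\Omega V|w|^2\,dx+\norm{v}^2 .
$$
For this norm $\Aa_V^*=J\Aa_VJ$, where $J(w,v)=(-w,v)$. By duality \cite[Theorem 2.44]{Co}, null controllability for $r=0$ is therefore equivalent to
\begin{equation}\label{eq:obs}
|z(\tau)|\le C\norm{\varphi_t}_{L^2((0,\tau)\times\varpi)}\qquad\mbox{for all }z(t)=(\varphi,\varphi_t)=T_V(t)z_0 .
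\end{equation}

We quote the following four results.
\begin{enumerate}
\item[(R1)] \emph{Spectral inequality} \cite{JL}. For each ball $B'\subset\Omega$ there is $C_0>0$ such that $\norm{P_\mu f}\le C_0e^{C_0\mu}\norm{P_\mu f}_{L^2(B')}$ for all $\mu\ge0$ and $f\in L^2(\Omega)$.
\item[(R2)] \emph{Stability of the Cauchy problem} \cite[Theorem 1.7]{ARRV}. Let $B$ be a ball, $D=(0,b)\times B$ and $G\Subset D$. There are $C$ and $\theta_0\in(0,1)$ such that, if $U(y,x)$ is harmonic in $D$, $\norm{U}_{H^1(D)}\le1$ and $\norm{U(0)}_{H^{1/2}(B)}+\norm{U_y(0)}_{H^{-1/2}(B)}\le\epsilon\le1$, then $\norm{U}_{L^2(G)}\le C\epsilon^{\theta_0}$.
\item[(R3)] \emph{Spectral clusters} \cite[Theorem 1.1]{So}. For $\mu\ge1$ and $x\in\Omega$, we have $\sum_{|\mu_j-\mu|\le1}e_j(x)^2\le C\mu^{N-1}$. (For $N=1$ this is elementary.)
\item[(R4)] \emph{Matrix bounded differences} \cite[Corollary 7.5]{Tr}. Let $\mathbf M$ be a self-adjoint $k\times k$ matrix that depends on finitely many independent random variables. Suppose that any change of the $i$-th variable changes $\mathbf M$ by a matrix $D$ with $D^2\le D_i^2$, where the $D_i$ are fixed self-adjoint matrices. If $\norm{\sum_iD_i^2}\le\sigma^2$, then $\mathbb P\{\lambda_{\max}(\mathbf M-\mathbb E\mathbf M)\ge t\}\le k\,e^{-t^2/8\sigma^2}$.
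\end{enumerate}

The first two give a quantitative form of antilocality.

\begin{lemma}\label{l:anti}
For each ball $B\Subset\Omega$ there are $Y,C>0$ and $\theta\in(0,1)$ such that
$$
\norm{e^{-YA}v}\le C\norm{Av}^{1-\theta}\big(\norm{v}_{H^1(B)}+\norm{Av}_{L^2(B)}\big)^\theta,\qquad v\in D(A).
$$
\end{lemma}

\begin{proof}
Assume $\norm{Av}=1$, and let $\epsilon$ be the quantity in parentheses. Take a ball $B'\Subset B$, let $C_0$ be as in (R1), and set $Y=C_0+1$. The function $U(y)=e^{-yA}v$ is harmonic in $(0,\infty)\times\Omega$, has $H^1$ norm at most $C$, and has Cauchy data $(v,-Av)$. By (R2) and interior estimates, $\norm{U(Y)}_{L^2(B')}\le C\epsilon^{\theta_0}$. Since $\norm{(I-P_\mu)U(Y)}\le Ce^{-Y\mu}$, (R1) gives
$$
\norm{U(Y)}\le Ce^{C_0\mu}\big(\epsilon^{\theta_0}+e^{-Y\mu}\big),\qquad\mu\ge0 .
$$
Minimizing in $\mu$ proves the lemma with $\theta=\theta_0/Y$.
\end{proof}

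\section{Controllability of the System with Delay}\label{s:delay}

This section contains the negative results. Part (a) below is the analogue of \cite[Corollary 1.13]{HK} for our system, and we include it so that every $V\in\V$ is covered.

\begin{teo}\label{t:delay}
Let $V\in\V$, $\tau>0$ and $\Omega\setminus\overline\varpi\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $r\ge0$ and $V$ vanishes on a ball of $\Omega\setminus\overline\varpi$, then \eqref{eq:wave} is not null controllable on $[0,\tau]$.
\item[(b)] If $r>0$ and $V\not\equiv0$ on $\Omega\setminus\overline\varpi$, then $\epsilon^M\mathcal K(\epsilon)\to\infty$ as $\epsilon\to0$, for every $M$.
\end{enumerate}
In particular, for $r>0$ the system is never null controllable.
\end{teo}

\begin{proof}[Proof of {\rm(a)}]
Let $B$ be the ball. Take a datum with $z(0)=(0,e_1)$, and suppose that $z(\tau)=0$. The source $F=1_\varpi u-Vw(\cdot-r)$ vanishes on $B$, and $y=w_t+\zeta_2Aw$ solves $y_t+\zeta_1Ay=F$. Hence
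\begin{equation}\label{eq:null}
e^{-\zeta_1\tau\mu_1}e_1=-\int_0^\tau e^{-\zeta_1(\tau-t)A}F(t)\,dt .
\end{equation}

Fix $0\le\chi\in C_c^\infty(B)$ with $\chi\not\equiv0$, and let $\rho=\dist(\supp\chi,\partial B)$. For $g\in L^2(\Omega)$ vanishing on $B$, put
$$
\Psi_g(\xi)=\int_\Omega(e^{-\xi A}g)\chi\,dx,\qquad\re\xi\ge0 .
$$
Finite speed of propagation for $\cos(\sigma A)$ gives $\Psi_g(i\sigma)+\Psi_g(-i\sigma)=0$ for $|\sigma|<\rho$. By Morera's theorem, the rule $\Psi_g(\xi)=-\Psi_g(-\xi)$ defines a holomorphic function on the strip
$$
\Sigma=\{i\sigma+\zeta_1s:\ |\sigma|<\rho,\ s\in\R\},
$$
bounded by $\norm g\norm\chi$. Apply $e^{-\xi A}$ to \eqref{eq:null} and integrate against $\chi$ to get
$$
e^{-\mu_1(\xi+\zeta_1\tau)}\int_\Omega e_1\chi\,dx=-\int_0^\tau\Psi_{F(t)}\big(\xi+\zeta_1(\tau-t)\big)\,dt .
$$
This holds for $\xi\in\Sigma$ with $\re\xi>0$, and so on all of $\Sigma$. The right side is bounded on $\Sigma$, while the left side is unbounded along $\xi=-\zeta_1s$ as $s\to\infty$. This is a contradiction.
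\end{proof}

For (b), let $\mathsf s$ solve $\mathsf s''+\eta\mathsf s'+\gamma\mathsf s=0$ with $\mathsf s(0)=0$ and $\mathsf s'(0)=1$. Define
$$
S_0(t)=A^{-1}\mathsf s(tA),\qquad S_i(t)=\int_0^tS_0(t-t')VS_{i-1}(t')\,dt'\qquad(t\ge0),
$$
and $S_i(t)=0$ for $t<0$. These operators are self-adjoint. Since $\int_0^\infty\mathsf s=1/\gamma$,
\begin{equation}\label{eq:int}
\int_0^\infty VS_i(t)\,dt=\big(V(\gamma A^2)^{-1}\big)^{i+1}.
\end{equation}
For an even integer $M\ge0$, the space $D(A^M)$ consists of the $f\in H^M(\Omega)$ such that $\Delta^if=0$ on $\partial\Omega$ for $2i<M$. Multiplication by an element of $\V$ is therefore bounded on $D(A^M)$ and on its dual $\X^{-M}$.

\begin{lemma}\label{l:smooth}
Let $i\ge0$, let $M\ge0$ be even, and let $\delta>0$ and $\chi_0\in C_c^\infty(\Omega\setminus\overline\varpi)$. Then
$$
\norm{S_i(t)}_{\X^{-M}\to L^2}\le Ce^{-ct}\quad(t\ge\delta),\qquad
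\norm{1_\varpi S_i(t)\chi_0}_{\X^{-M}\to L^2}\le C\quad(0\le t\le\tau).
$$
\end{lemma}

\begin{proof}
The operator $S_i(t)$ is an integral of products $S_0(t_i)V\cdots VS_0(t_0)$ with $t_0+\dots+t_i=t$. Each $S_0(t_k)$ has norm at most $Ce^{-ct_k}$ on $\X^{-M}$ and on $L^2$. If $t\ge\delta$, some $t_k$ is at least $\delta/(i+1)$, and that factor maps $\X^{-M}$ to $L^2$ with a bound of the same form. This proves the first estimate.

For the second we use the method of \cite{CGT}. Let $\chi,\tilde\chi\in C_c^\infty(\Omega)$, with $\tilde\chi=1$ at all points within distance $\rho>0$ of $\supp\chi$. Write $S_0(t)=f_t(A)$, where $f_t(\mu)$ is $\mathsf s(t|\mu|)/|\mu|$ multiplied by a fixed smooth even cutoff that vanishes near $0$ and equals $1$ for $|\mu|\ge\mu_1$. Then $|f_t^{(k)}(\mu)|\le C_k(1+|\mu|)^{-1-k}$, uniformly in $t\ge0$.

Cutting off the Fourier transform, we get $f_t=f_t^0+f_t^1$, where $f_t^0$ is even, its transform is supported in $(-\rho,\rho)$, and $f_t^1$ is bounded in the Schwartz class. Finite speed of propagation gives $(1-\tilde\chi)f_t^0(A)\chi=0$. Hence $(1-\tilde\chi)S_0(t)\chi$ is bounded from $\X^{-M}$ to $L^2$, uniformly in $t$.

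Now choose $\chi_1,\dots,\chi_{i+1}\in C_c^\infty(\Omega\setminus\overline\varpi)$, each equal to $1$ near the support of the preceding one. Inserting $\chi_{k+1}$ after the factor $S_0(t_k)$, for $k=0,\dots,i$, produces errors that are bounded from $\X^{-M}$ to $L^2$. The remaining term is zero because $1_\varpi\chi_{i+1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:delay}(b)}]
Write $\tau=mr+t_*$, with $m\ge0$ an integer and $0<t_*\le r$. Choose a ball $B\Subset\Omega\setminus\overline\varpi$ such that $V$ has no zero on $\overline B$, and a nonzero real $\chi\in C_c^\infty(B)$. For large $k$ put
$$
h_k=\chi\cos(kx_1),\qquad g_k=(-\gamma\Delta V^{-1})^{m+1}h_k\in C_c^\infty(B).
$$
Then $\norm{h_k}^2\to\norm\chi^2/2$. Integration by parts gives $\norm{g_k}_{\X^{-M}}\le C_Mk^{2m+2-M}$ for every even $M\ge0$. By \eqref{eq:int}, $\int_0^\infty VS_m(t)g_k\,dt=h_k$.

Let $q=2m+3$. Take $\beta_k\in C^1([0,r];[0,1])$ equal to $1$ on $[0,t_*-2k^{-q}]$ and to $0$ on $[t_*-k^{-q},r]$, with $|\beta_k'|\le Ck^q$. Define the datum by $\phi(t-r)=\beta_k(t)h_k$. Then $\norm\phi_{\mathcal H}\le Ck^q$ and $z(0)=0$. Iterating Duhamel's formula, we find
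$$
w(\tau)=\sum_{i=0}^m(-1)^i\left(\int_0^\tau S_i(\tau-ir-t)1_\varpi u(t)\,dt-\int_0^{t_*}\beta_k(t)S_i(\tau-ir-t)Vh_k\,dt\right).
$$

Pair this identity with $g_k$ and apply Lemma \ref{l:smooth}. The control terms contribute $O(k^{-M})\norm u_{L^2}$ for every $M$. The history terms with $i<m$ contribute $O(k^{-M})$, because there $\tau-ir-t\ge r$. Up to sign, the last term is
$$
\int_0^{t_*}\beta_k(t_*-t)\langle h_k,VS_m(t)g_k\rangle\,dt=\norm{h_k}^2+O(k^{-1}).
$$
Indeed, the times $t\le2k^{-q}$ contribute $O(k^{2m+2-q})$ to the error, and the times $t\ge t_*$ contribute $O(k^{-M})$.

Thus, for large $k$ and every control $u$,
$$
Ck^q\norm{z(\tau)}_\Z+C_Mk^{-M}\norm u_{L^2}\ge c>0 .
$$
After normalizing $\phi$, this gives $\mathcal K(c'k^{-2q})\ge c_Mk^{M-q}$ for every $M$ and all large real $k$, with $c'$ independent of $M$.
\end{proof}

\section{Construction of the Potential}\label{s:pot}

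By Theorem \ref{t:delay}(a), a potential that restores null controllability cannot vanish on any ball outside $\overline\varpi$. We place random bumps everywhere and at every scale.

Fix $\chi\in C_c^\infty((0,1)^N)$ with $0\le\chi\le1$ and $\chi\not\equiv0$. Let $\Q_m$ be the family of open dyadic cubes of side $2^{-m}$ contained in $\Omega$, and let $\chi_Q$ be the copy of $\chi$ translated and dilated to $Q$.

Elliptic regularity gives $\|e^{-A^2/R^2}\|_{L^2\to H^k}\le C_kR^k$ for $R\ge1$. By Leibniz' rule there are constants $\Gamma_1\le\Gamma_2\le\cdots$ such that
\begin{equation}\label{eq:Gamma}
\big\|A^{2M}Ue^{-A^2/R^2}\big\|_{L^2\to L^2}\le\Gamma_MR^{2M}
\end{equation}
whenever $R\ge1$, $U\in C_c^\infty(\Omega)$ and $\norm{\partial^\alpha U}_\infty\le R^{|\alpha|}\norm{\partial^\alpha\chi}_\infty$ for all $\alpha$. Choose integers $1\le p_1\le p_2\le\cdots$ that tend to infinity so slowly that
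\begin{equation}\label{eq:slow}
p_{2n}\le\sqrt n\quad\mbox{and}\quad\Gamma_{p_{2n}^3}\le2^n\qquad\mbox{for all large }n .
\end{equation}
Put $a_m=2^{-(p_1+\dots+p_m)}$, so that $\sum_{m>k}a_m\le a_k$. Let the $X_Q$ be independent random variables, equal to $0$ or $1$ with probability $1/2$ each, and define
\begin{equation}\label{eq:V}
V=\sum_{m\ge1}a_m\sum_{Q\in\Q_m}X_Q\chi_Q .
\end{equation}
Since $p_m\to\infty$, the series converges with all its derivatives. Hence $V\in\V$ and $0\le V\le1$.

From now on we use the notation
$$
K=2^n,\qquad W=K^{9/10},\qquad\ell=K/n^3 .
$$
An \emph{$n$-band} is a subset of $[0,K]$ that is the union of two intervals of length at most $2W$. The next proposition says that a function with spectrum in an $n$-band can be recovered from the low frequencies of $v$ and $Vv$.

\begin{prop}\label{p:scatter}
Almost surely, for all large $n$, all $n$-bands $E$ and all $v\in L^2(\Omega)$,
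\begin{equation}\label{eq:scatter}
\norm v\le K^{1/100}\norm{(I-P_E)v}+2^{n^2}\big(\norm{P_\ell v}+\norm{P_\ell(Vv)}\big).
\end{equation}
\end{prop}

\begin{proof}
The constants in this proof depend only on $\Omega$ and $\chi$, and $n$ is large. Set
$$
p=p_{2n},\quad j=\Big\lfloor\frac{n}{200(3N+8)p}\Big\rfloor,\quad R=2^{n-j},\quad b=a_{n-j},\quad\Hs=e^{-A^2/R^2}.
$$
By \eqref{eq:slow}, $j\ge c\sqrt n$. The heat operator $\Hs$ preserves positivity, is a contraction on $L^1$ and $L^\infty$, and satisfies $\norm{\Hs}_{L^1\to L^2}\le CR^{N/2}$. Split $V=V_-+V_*+V_+$ according to whether $m\le n-j$, $n-j<m\le2n$, or $m>2n$. Then $0\le V_*\le b$ and $0\le V_+\le b/K$.

\smallskip\noindent
\emph{Step 1: the mean.} We show that
\begin{equation}\label{eq:mean}
\mathbb E\norm{\Hs V_*f}^2\ge2b^2K^{-1/100}\qquad\mbox{if }f=P_Kf\mbox{ and }\norm f=1 .
\end{equation}
Let $m=n+2j$, $\rho=2^{-m}$ and $\delta=\delta_0/K$, where $\delta_0$ is a small constant. Let $\mathcal G$ consist of the cubes of $\Q_m$ at distance at least $\delta$ from $\partial\Omega$. Up to a null set, they cover all points at distance at least $2\delta$ from $\partial\Omega$. Since $\norm{\nabla f}\le K$, Hardy's inequality shows that the $L^2$ norm of $f$ outside these cubes is at most $C\delta_0$. We fix $\delta_0$ so that this is at most $1/4$. If $f_Q$ is the average of $f$ on $Q$, Poincar\'e's inequality gives
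$$
\sum_{Q\in\mathcal G}\norm{f-f_Q}_{L^2(Q)}^2\le C(\rho K)^2=C2^{-4j},\qquad\mbox{and hence}\qquad\sum_{Q\in\mathcal G}\rho^N|f_Q|^2\ge\frac14 .
$$

By the uniform interior ball condition, each $Q\in\mathcal G$ lies in a ball $B\subset\Omega$ of radius $1/R$ with $\dist(Q,\partial B)\ge\delta/2$. Let $e_B\ge0$ be the normalized first Dirichlet eigenfunction of $B$, extended by zero. By scaling, $e_B\ge cR^{N/2}R\delta$ on $Q$. By domain monotonicity of the heat kernel, $\Hs e_B\ge c\,e_B$. Therefore
$$
\norm{\Hs\chi_Q}\ge\langle\chi_Q,\Hs e_B\rangle\ge c\rho^NR^{N/2}2^{-j}.
$$
On the other hand,
$$
\norm{\Hs(\chi_Q(f-f_Q))}\le C(R\rho)^{N/2}\norm{f-f_Q}_{L^2(Q)} .
$$
Since $R\rho=2^{-3j}$, the triangle inequality in $\ell^2(\mathcal G)$ yields
$$
\Big(\sum_{Q\in\mathcal G}\norm{\Hs(\chi_Qf)}^2\Big)^{1/2}\ge2^{-3Nj/2}\big(c2^{-j}-C2^{-2j}\big)\ge c\,2^{-(3N+2)j/2}.
$$
The $X_Q$ are independent with variance $1/4$, and $a_m\ge b2^{-3pj}$. Thus
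$$
\mathbb E\norm{\Hs V_*f}^2\ge\frac{a_m^2}4\sum_{Q\in\mathcal G}\norm{\Hs(\chi_Qf)}^2\ge cb^22^{-(3N+8)pj}\ge cb^2K^{-1/200},
$$
which proves \eqref{eq:mean}.

\smallskip\noindent
\emph{Step 2: concentration.} Fix an $n$-band $E$, and consider $\mathbf M=P_EV_*\Hs^2V_*P_E$ on the range of $P_E$. By (R3), $A$ has $O(K^N)$ eigenvalues in $[0,K]$, and
$$
\Theta:=\norm{P_E}_{L^1\to L^2}^2=\sup_x\sum_{\mu_i\in E}e_i(x)^2\le CK^{N-1}W .
$$
Let $V_*'$ and $V_*''$ be two values of $V_*$ that differ only through one $X_Q$, with $Q\in\Q_m$. The corresponding values of $\mathbf M$ differ by
$$
D=\pm a_mP_E\big(\chi_Q\Hs^2V_*'+V_*''\Hs^2\chi_Q\big)P_E .
$$
Put $\omega_Q=1_Q+\Hs^21_Q$. Then $\int\omega_Q\le2\cdot2^{-mN}$ and $\sum_{Q\in\Q_m}\omega_Q\le2$. For $f=P_Ef$, we estimate in $L^1$ and use the Cauchy--Schwarz inequality:
$$
\norm{Df}^2\le\Theta a_m^2b^2\Big(\int_\Omega|f|\,\omega_Q\Big)^2\le2\Theta a_m^2b^22^{-mN}\int_\Omega|f|^2\omega_Q .
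$$
So $D^2\le D_Q^2:=2\Theta a_m^2b^22^{-mN}P_E\omega_QP_E$. Summing over the cubes and over $n-j<m\le2n$, we obtain
$$
\Big\|\sum_QD_Q^2\Big\|\le4\Theta b^4R^{-N}\le Cb^4K^{-1/10}2^{Nj}\le Cb^4K^{-9/100}.
$$

Apply (R4) to $-\mathbf M$ with $t=b^2K^{-1/100}$. By \eqref{eq:mean}, the inequality $\mathbf M\ge b^2K^{-1/100}$ fails with probability at most $CK^N\exp(-cK^{7/100})$. The $n$-bands give only $O(K^{4N})$ different projections. By the Borel--Cantelli lemma, almost surely, for all large $n$ and all $n$-bands $E$,
\begin{equation}\label{eq:lower}
\norm{\Hs V_*P_Ev}\ge bK^{-1/200}\norm{P_Ev},\qquad v\in L^2(\Omega).
\end{equation}

\smallskip\noindent
\emph{Step 3: the other scales.} We have $\ell/R=2^j/n^3\ge2^{j/2}$ and $b\ge2^{-pn}\ge2^{-n^{3/2}}$. Hence
$$
\norm{\Hs(I-P_\ell)}\le\exp(-2^j)\le b/K .
$$
The function $V_-$ satisfies the hypotheses of \eqref{eq:Gamma}. Taking adjoints and $M=p^3$, and using \eqref{eq:slow}, we get
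$$
\norm{\Hs V_-(I-P_\ell)}\le\Gamma_{p^3}(R/\ell)^{2p^3}\le2^{n-jp^3}\le b/K,
$$
because $jp^3\ge cnp^2$ and $p\to\infty$. Writing $V_*=V-V_--V_+$, we conclude that
$$
\norm{\Hs V_*v}\le\norm{P_\ell(Vv)}+\norm{P_\ell v}+3(b/K)\norm v .
$$
Together with \eqref{eq:lower}, this gives
$$
K^{-1/200}\norm{P_Ev}\le\norm{(I-P_E)v}+3K^{-1}\norm v+2^{n^{3/2}}\big(\norm{P_\ell v}+\norm{P_\ell(Vv)}\big).
$$
Since $\norm v\le\norm{P_Ev}+\norm{(I-P_E)v}$, inequality \eqref{eq:scatter} follows for large $n$.
\end{proof}

\section{Controllability of the System without Delay}\label{s:main}

We now prove the main theorem. Suppose that a solution of size one is observed on $\varpi$ with size $e^{-L}$. By antilocality its modes of frequency up to about $L$ are small, so it should lose a factor $e$ in a time of order $1/L$. This just fails to give observability, because $\sum1/L$ diverges. The potential scatters higher modes into those already known to be small. This raises the range of small modes to $L\log^2L$, and the series then converges.

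\begin{teo}\label{t:main}
Almost every potential $V$ of the form \eqref{eq:V} has the following property. For all $\eta,\gamma,\lambda,\tau>0$ and every nonempty open set $\varpi\subset\Omega$, the equation
$$
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w+\lambda V(x)w=1_\varpi u
$$
with Dirichlet boundary conditions is null controllable on $[0,\tau]$ in $H_0^1(\Omega)\times L^2(\Omega)$.
\end{teo}

Fix a realization for which Proposition \ref{p:scatter} holds. The rest of the argument is deterministic. We write $V$ for $\lambda V$, which only replaces $2^{n^2}$ by $C2^{n^2}$ in \eqref{eq:scatter}. Constants may now depend on all the fixed data, but not on $n$ or on the solution. Put
$$
L=K/n^2,\qquad d=K^{1/2},\qquad\kappa=\zeta_2/\zeta_1,\qquad c_0=\tfrac12\min\{|\kappa|,|\kappa|^{-1}\}.
$$

\begin{prop}\label{p:key}
Let $\tau_0>0$. The following holds for all large $n$. Let $z_0\in D(\Aa_V^2)$, $(\varphi,\varphi_t)=T_V(t)z_0$ and $y_0=\Aa_V^2z_0$. If
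$$
|y_0|\le1\qquad\mbox{and}\qquad\norm{\varphi_t}_{L^2((0,\tau_0)\times\varpi)}\le e^{-L},
$$
then $\norm{P_{c_0K}y_0}_\Z\le K^{-1/100}$.
\end{prop}

\begin{proof}
Write $h=\varphi_t$, $\psi=\varphi_{tt}$ and $y_0=(\psi_0,\psi_1)$. Then $(\psi,\psi_t)=T_V(t)y_0$ is bounded in $\Z$ for $t\ge0$, and
\begin{equation}\label{eq:h}
\eta A\psi=\gamma\Delta h-Vh-h_{tt},\qquad\psi=h_t .
\end{equation}

\smallskip\noindent
\emph{Step 1: the low modes.} We claim that
\begin{equation}\label{eq:low}
\norm{P_\ell\psi_0}+\norm{P_\ell\psi_1}+\int_0^{\tau_0}\norm{P_\ell\psi(t)}\,dt\le e^{-cL}.
\end{equation}
By analyticity of the semigroup, $\norm\psi_{H^2}+\norm{\psi_t}_{H^1}+\norm{\psi_{tt}}\le C/t$ on $(0,\tau_0]$. Also $\norm h_{H^2}\le C$, since $(h,h_t)=\Aa_V^{-1}T_V(t)y_0$. Elliptic regularity in \eqref{eq:h} then gives $\norm h_{H^3}\le C/t$.

Fix a ball $B\Subset\varpi$, and let $\delta=e^{-L/4}$ and $\mathcal O=(\delta,\tau_0)\times B$. We have just shown that $\norm h_{H^3(\mathcal O)}\le C/\delta$. Interpolation, with a constant that is uniform for $\delta\le\tau_0/2$, gives
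$$
\norm h_{H^2(\mathcal O)}\le C\norm h_{L^2(\mathcal O)}^{1/3}\norm h_{H^3(\mathcal O)}^{2/3}\le Ce^{-L/6}.
$$
The right side of the first equation in \eqref{eq:h} is local. Hence
$$
\norm\psi_{L^2(\delta,\tau_0;H^1(B))}+\norm{A\psi}_{L^2(\mathcal O)}\le Ce^{-L/6}.
$$

Let $g(t)=e^{-YA}\psi(t)$. By Lemma \ref{l:anti} and H\"older's inequality,
$$
\int_0^{\tau_0}\norm g\,dt\le C\delta+Ce^{-\theta L/6}\le Ce^{-3c_1L}
$$
for some $c_1>0$. The equation for $\psi$ shows that $\norm{g''}\le C$. Taylor's formula on $(0,\delta_1)$, with $\delta_1=e^{-c_1L}$, therefore yields
$$
\delta_1\norm{g(0)}+\delta_1^2\norm{g'(0)}\le C\int_0^{\delta_1}\norm{g(0)+tg'(0)}\,dt\le C\delta_1^3 .
$$
Since $\norm{P_\ell f}\le e^{Y\ell}\norm{e^{-YA}f}$ and $\ell=L/n$, we obtain \eqref{eq:low}.

\smallskip\noindent
\emph{Step 2: continuation of the Laplace transform.} For $\nu\in\mathbb C$ put
$$
q_\nu(s)=(\nu+\zeta_1s)(\nu+\zeta_2s),\qquad F_\nu=(\nu+\eta A)\psi_0+\psi_1 .
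$$
For $\re\nu>0$, the Laplace transform $\hat\psi(\nu)$ of $\psi$ satisfies
\begin{equation}\label{eq:laplace}
(q_\nu(A)+V)\hat\psi(\nu)=F_\nu .
\end{equation}
We use \eqref{eq:laplace} to define $\hat\psi(\nu)$ wherever $q_\nu(A)+V$ is invertible.

For $\nu=-\zeta_1\xi$ we have
\begin{equation}\label{eq:factor}
q_\nu(s)=\zeta_1^2(s-\xi)(\kappa s-\xi),\qquad\im\kappa\ge0 .
\end{equation}
In the half-plane $\im\xi\le-d/2$, this gives $|q_\nu(s)|\ge cd^2$ for all $s\ge0$. So $q_\nu(A)+V$ is invertible there, with inverse of norm at most $1$. The function
$$
\Phi(\xi)=\xi^{-1}P_\ell\hat\psi(-\zeta_1\xi)
$$
is therefore holomorphic and bounded by $C$ in this half-plane.

On the boundary segment $\{-s-id/2:\ K\le s\le2K\}$ we have $\re\nu\ge K\re\zeta_1$. There the Laplace integral and \eqref{eq:low} give
$$
\norm\Phi\le e^{-cL}+Ce^{-cK\tau_0}\le Ce^{-cL}.
$$
Let $0\le\mu\le c_0K$. The harmonic measure of the segment, seen from $\mu-id$, is at least $cd/K$. The two-constants theorem then gives $\norm{\Phi(\mu-id)}\le Ce^{-cLd/K}$. The same argument applies to $\nu=-\zeta_2\xi$ in the half-plane $\im\xi\ge d/2$, with $\kappa^{-1}$ in place of $\kappa$.

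Set
$$
\nu_1=-\zeta_1(\mu-id),\qquad\nu_2=-\zeta_2(\mu+id),\qquad v_k=\hat\psi(\nu_k).
$$
By \eqref{eq:laplace}, $P_\ell(Vv_k)=P_\ell F_{\nu_k}-q_{\nu_k}(A)P_\ell v_k$. Using \eqref{eq:low} once more, we get
\begin{equation}\label{eq:small}
\norm{P_\ell v_k}+\norm{P_\ell(Vv_k)}\le CK^3\exp(-cK^{1/2}/n^2),\qquad k=1,2 .
\end{equation}

\smallskip\noindent
\emph{Step 3: use of the potential.} By \eqref{eq:low}, $\norm{\psi_0}\le e^{-cL}+C/\ell$. Hence $\norm{F_{\nu_k}}\le CK/\ell=Cn^3$.

Let $E$ be the set of $s\ge0$ within distance $W$ of $\mu$ or of $\mu/|\kappa|$. By the choice of $c_0$, it is an $n$-band. Since $d=o(W)$, formula \eqref{eq:factor} gives $|q_{\nu_1}(s)|\ge cW^2$ for $s\ge0$ outside $E$. Thus \eqref{eq:laplace} implies
$$
\norm{(I-P_E)v_1}\le CW^{-2}(n^3+\norm{v_1}).
$$
The same holds for $v_2$, with $|\kappa|\mu$ in place of $\mu/|\kappa|$. Insert these bounds and \eqref{eq:small} into \eqref{eq:scatter}. The factor $2^{n^2}$ is negligible against \eqref{eq:small}, and the term containing $\norm{v_k}$ can be absorbed. We obtain
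\begin{equation}\label{eq:beta}
\norm{v_1}+\norm{v_2}\le\beta:=Cn^3K^{1/100}W^{-2}.
\end{equation}

\smallskip\noindent
\emph{Step 4: recovery of the data.} Let $\mathcal I=[\mu,\mu+d]$ and $\Lambda=|\nu_1-\nu_2|$. Since $\im\nu_1\ge cd$ and $\im\nu_2\le-cd$, we have $cd\le\Lambda\le CK$.

For $s\in\mathcal I$ we have $|\nu_k+\zeta_ks|\le Cd$ for $k=1,2$. The other factor of $q_{\nu_k}(s)$ therefore has modulus at most $\Lambda+Cd\le C\Lambda$. By \eqref{eq:laplace} and \eqref{eq:beta},
$$
\norm{P_{\mathcal I}F_{\nu_k}}\le Cd\Lambda\beta .
$$
Now $F_{\nu_1}-F_{\nu_2}=(\nu_1-\nu_2)\psi_0$ and $\psi_1=F_{\nu_1}-(\nu_1+\eta A)\psi_0$. It follows that $\norm{P_{\mathcal I}\psi_0}\le Cd\beta$ and $\norm{P_{\mathcal I}y_0}_\Z\le CKd\beta$.

Cover $[0,c_0K]$ by $O(K/d)$ such intervals. By orthogonality,
$$
\norm{P_{c_0K}y_0}_\Z\le C(K/d)^{1/2}Kd\beta=Cn^3K^{\frac74+\frac1{100}-\frac95}=Cn^3K^{-1/25},
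$$
which is at most $K^{-1/100}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:main}}]
We use Proposition \ref{p:key} with $\tau_0=\tau/2$. Duhamel's formula gives $\norm{T_V(t)-T_0(t)}\le Ct$. Under the hypotheses of the proposition, \eqref{eq:decay} then yields
$$
|T_V(t)y_0|\le C\big(K^{-1/100}+e^{-cKt}+t\big).
$$
So there is a constant $C_1$ such that, for all large $n$, these hypotheses imply
\begin{equation}\label{eq:gain}
|T_V(C_12^{-n})y_0|\le e^{-1}.
\end{equation}

For a large integer $k$, let $n(k)$ be the largest $n$ with $2^n/n^2\le k$, and put $\delta_k=C_12^{-n(k)}$. Then $\delta_k\le C/(k\log^2k)$. Fix $k_0$ so large that \eqref{eq:gain} applies with $n=n(k)$ for all $k>k_0$, and
$$
\sum_{k>k_0}\delta_k\le\tau/2 .
$$

Let $z_0\in D(\Aa_V^2)$ and $z(t)=(\varphi,\varphi_t)=T_V(t)z_0$. Assume that $\norm{\varphi_t}_{L^2((0,\tau)\times\varpi)}\le1$, and put $y(t)=\Aa_V^2z(t)$. Suppose that $|y(t)|\le e^k$ for some $t\le\tau/2$ and some $k>k_0$. Then the solution $e^{-k}z(t+\cdot)$ satisfies the hypotheses of Proposition \ref{p:key} with $n=n(k)$. By \eqref{eq:gain},
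$$
|y(t+\delta_k)|\le e^{k-1}.
$$

Start at $t=0$ with any $k>k_0$ such that $|y(0)|\le e^k$, and repeat this step. We reach $|y(t)|\le e^{k_0}$ at some time $t\le\tau/2$. Since $T_V$ is a contraction and $\Aa_V^{-1}$ is bounded, $|z(\tau)|\le Ce^{k_0}$. This bound does not depend on $z_0$. Homogeneity and density give \eqref{eq:obs}, and the theorem follows.
\end{proof}

\section{Final Remarks}

The method also applies to the first-order equation studied in \cite{K1,HK,AK}.

\begin{teo}\label{t:half}
For almost every $V$ of the form \eqref{eq:V}, all $\lambda,\tau>0$ and every nonempty open set $\varpi\subset\Omega$, the equation
$$
w_t+(-\Delta)^{1/2}w+\lambda V(x)w=1_\varpi u
$$
is null controllable on $[0,\tau]$ in $L^2(\Omega)$. For $\lambda=0$ it is not null controllable in any time if $\Omega\setminus\overline\varpi\ne\emptyset$.
\end{teo}

\begin{proof}
The last statement follows from the proof of Theorem \ref{t:delay}(a), with $\zeta_1=1$ and $y=w$.

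For the first, write $V$ for $\lambda V$ and let $\psi(t)=e^{-t(A+V)}\psi_0$. Assume that $\norm{\psi_0}\le1$ and $\norm\psi_{L^2((0,\tau_0)\times\varpi)}\le e^{-L}$. We follow the proof of Proposition \ref{p:key}.

In Step 1, the identity $A\psi=-\psi_t-V\psi$ and analyticity give $\norm{A\psi(t)}\le C/t$ and $\norm\psi_{H^2(\mathcal O)}\le C\delta^{-2}$. By interpolation,
$$
\norm\psi_{H^1(\mathcal O)}+\norm{A\psi}_{L^2(\mathcal O)}\le C\delta^{-1}e^{-L/2}.
$$
Lemma \ref{l:anti} then gives $\int_0^{\tau_0}\norm g\,dt\le C\delta+C\delta^{-1}e^{-\theta L/2}$, and we take $\delta=e^{-\theta L/4}$. Since $g'$ is bounded, \eqref{eq:low} holds without the term in $\psi_1$.

Steps 2 and 3 apply with $q_\nu(s)=\nu+s$, $F_\nu=\psi_0$ and the single point $\nu=-(\mu-id)$, for $0\le\mu\le K/2$. They give $\|\hat\psi(\nu)\|\le CK^{1/100}W^{-1}$. By \eqref{eq:laplace}, $\norm{P_{\mathcal I}\psi_0}\le CdK^{1/100}W^{-1}$, and so
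$$
\norm{P_{K/2}\psi_0}\le C(Kd)^{1/2}K^{1/100}W^{-1}=CK^{-7/50}.
$$
The iteration in the proof of Theorem \ref{t:main}, with $y=\psi$, now yields $\norm{\psi(\tau)}\le C\norm\psi_{L^2((0,\tau)\times\varpi)}$. This is the observability inequality for the equation.
\end{proof}

Impulses do not affect Theorem \ref{t:main}. If they occur at times $t_1<\dots<t_p<\tau$ and keep the state in $\Z$, it suffices to start the control after $t_p$. A delay behaves differently. Almost surely, for every non-dense $\varpi$ and all $\lambda,\tau>0$, Theorems \ref{t:delay} and \ref{t:main} show that the system \eqref{eq:wave} with potential $\lambda V$ is null controllable if and only if $r=0$.

The controllability obtained here is not stable in the $C^\infty$ topology. The partial sums of \eqref{eq:V} converge to $V$ with all derivatives, and each of them vanishes near $\partial\Omega$. If $\varpi\Subset\Omega$, Theorem \ref{t:delay}(a) shows that none of them gives a null controllable system.

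We leave two questions open. The first is whether a real analytic potential can give null controllability from a non-dense region. The second is for which $s<1/2$ some potential makes $w_t+(-\Delta)^sw+Vw=1_\varpi u$ null controllable from every nonempty open set.

\begin{thebibliography}{99}

\bibitem{ARRV} G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, \emph{The stability for the Cauchy problem for elliptic equations}, Inverse Problems 25 (2009), 123004.

\bibitem{AK} P. Alphonse and A. Koenig, \emph{Null-controllability for weakly dissipative heat-like equations}, arXiv:2309.07533.

\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom. 17 (1982), 15--53.

\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.

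\bibitem{DM} T. Duyckaerts and L. Miller, \emph{Resolvent conditions for the control of parabolic equations}, J. Funct. Anal. 263 (2012), 3641--3673.

\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, \emph{Remarks on non controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var. 19 (2013), 288--300.

\bibitem{GL} C. Guevara and H. Leiva, \emph{Controllability of the strongly damped impulsive semilinear wave equation with memory and delay}, arXiv:1704.02561.

\bibitem{HK} A. Hartmann and A. Koenig, \emph{Control of the half-heat equation}, arXiv:2502.15532.

\bibitem{JL} D. Jerison and G. Lebeau, \emph{Nodal sets of sums of eigenfunctions}, in Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999, 223--239.

\bibitem{K1} A. Koenig, \emph{Non-null-controllability of the Grushin operator in 2D}, C. R. Math. Acad. Sci. Paris 355 (2017), 1215--1235.

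\bibitem{K2} A. Koenig, \emph{Lack of null-controllability for the fractional heat equation and related equations}, SIAM J. Control Optim. 58 (2020), 3130--3160.

\bibitem{LLR} H. Larez, H. Leiva and J. Rebaza, \emph{Approximate controllability of a damped wave equation}, Can. Appl. Math. Q. 20 (2012).

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{Ma} K. Masuda, \emph{Anti-locality of the one-half power of elliptic differential operators}, Publ. Res. Inst. Math. Sci. 8 (1972), 207--210.

\bibitem{MZ} S. Micu and E. Zuazua, \emph{On the controllability of a fractional order parabolic equation}, SIAM J. Control Optim. 44 (2006), 1950--1972.

\bibitem{Mi} L. Miller, \emph{On the controllability of anomalous diffusions generated by the fractional Laplacian}, Math. Control Signals Systems 18 (2006), 260--271.

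\bibitem{RS} A. R\"uland and M. Salo, \emph{Quantitative approximation properties for the fractional heat equation}, Math. Control Relat. Fields 10 (2020), 1--26.

\bibitem{So} C. D. Sogge, \emph{Eigenfunction and Bochner Riesz estimates on manifolds with boundary}, Math. Res. Lett. 9 (2002), 205--216.

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012), 389--434.

\bibitem{TL} J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg and R. G. Baraniuk, \emph{Beyond Nyquist: efficient sampling of sparse bandlimited signals}, IEEE Trans. Inform. Theory 56 (2010), 520--544.

\end{thebibliography}
\end{document}
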